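# Selecting from Standardized Candidate Pools with Exponential Accuracy and Minimax-Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion beam search often keeps one of $B$ independent candidates according to scores standardized within the pool. The large-pool target is an exponential tilt with inverse temperature $\kappa/(\sigma+\delta)$, where $\sigma$ is the unknown standard deviation of the score. The existing guarantee for Progress-Annealed Candidate Selection (PACS) is a total-variation error of $O(B^{-1/2})$ for each finitely supported proposal. Here we determine how accurately any selector can reach this target, for fixed $\kappa,\delta>0$. We construct a selector whose error is exponentially small in $B$ for every fixed proposal with bounded scores. Over all proposals with scores in $[0,1]$, we prove that the minimax error is asymptotic to $\mu\kappa/(16\delta^2B\log B)$, where $\mu$ is a universal constant from approximation theory. Under the further restriction $\sigma\ge s$, with $0\le s\le1/4$, it equals $(B\log B)^{-1}\exp\{-\Theta(s\sqrt{B\log B}+Bs^2)\}$ up to constant factors. The worst-case error of PACS itself on scores in $[0,1]$ has exact order $1/B$.

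## 1 Introduction

Inference-time search steers a frozen generative model by proposing several continuations and retaining one. Score scales change along a denoising trajectory, so it is useful to measure each score against the spread of its competitors. PACS does this in regulatory DNA design by sampling from a softmax of standardized scores (Anonymous, 2026). Its main theoretical result, Proposition 1 of that paper, identifies the large-pool limit of the retained candidate. It bounds the total-variation error by $O(B^{-1/2})$, assuming finite support and with a constant that depends on the proposal.

For a known temperature, much more is possible: recent selectors reach the tilted distribution exponentially fast (Liu et al., 2026; Kurennoy et al., 2026; Shin et al., 2026). These guarantees require weights that can be evaluated up to a common factor. Standardization removes this ability, because the temperature depends on the unknown proposal. Substituting an estimate introduces a bias that those results do not control. We therefore ask: *how closely can one of $B$ candidates follow a tilt whose temperature must be learned from the same pool?*

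We answer this question for fixed selection strength $\kappa>0$ and stabilizer $\delta>0$, with three contributions:

- We construct a selector with exponentially small error for every fixed proposal with bounded scores. This covers all proposals allowed by the earlier result and requires no additional candidates or score evaluations.
- For scores in $[0,1]$, we find the minimax rate $1/(B\log B)$ and its exact leading constant. We also characterize the transition to exponential accuracy as a lower bound on $\sigma$ increases from $0$ to $1/4$.
- For scores in $[0,1]$, we improve the guarantee for unmodified PACS to a uniform $O(1/B)$ and show that this order is attained.

## 2 Related work

**Selection with known weights.** Softmax selection at a fixed temperature is importance resampling, also called soft best-of-$n$ (Verdun et al., 2025). Its $O(1/B)$ bias is well understood (Agapiou et al., 2017; Deligiannidis et al., 2024). Block & Polyanskiy (2023) study optimal approximate rejection sampling. Liu et al. (2026) obtain geometric convergence using exponential noise. Kurennoy et al. (2026) and Shin et al. (2026) identify the geometric minimax error under a bounded density ratio. Standardized selection appears in Kim (2026) and Anonymous (2026). We know of no earlier minimax analysis for a standardized target.

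**Bernoulli factories.** A Bernoulli factory turns coins of unknown bias $p$ into a coin of bias $f(p)$. Nacu & Peres (2005) connect analyticity with exponential running-time tails, and Taylor (2026) connects uniform power tails with polynomial approximation. Our exact sampler combines three known factories: the square-root factory (Wästlund, 1999; Mendo, 2019), the two-coin algorithm (Gonçalves et al., 2017), and Poisson exponentiation (see Dughmi et al., 2017). The minimax results need a separate construction for small $\sigma$ and a converse that applies to all selectors.

**Estimation of nonsmooth functionals.** The idea of estimating an approximant without bias comes from Lepski et al. (1999), Cai & Low (2011), Jiao et al. (2015), and Wu & Yang (2016). In particular, Cai and Low obtain a sharp risk involving Bernstein's constant. The effective degree $\sqrt{B\log B}$ is related to the Bernstein-coefficient bounds of Vinayak et al. (2019). In our problem, the permissible size of the estimator is set by the requirement that selection probabilities lie in $[0,1]$.

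## 3 Background and problem formulation

### 3.1 The Standardized Target

Let $Q$ be a proposal on an arbitrary measurable space and $v$ a measurable score. Unless stated otherwise, $v$ takes values in $[0,1]$. Another known range reduces to this one by rescaling both $v$ and $\delta$. Write
$$m=\mathbb E_Qv,\qquad \sigma^2=\operatorname{Var}_Qv,\qquad \ell=\mathbb E_Q|v-m|\le\sigma .$$
For $b\ge0$, let $Q^b(dz)\propto e^{bv(z)}Q(dz)$. Given $\kappa,\delta>0$, the target is
$$Q_\kappa=Q^{\beta(\sigma)},\qquad \beta(s)=\frac{\kappa}{\delta+s}.$$
We abbreviate $\beta_0=\kappa/\delta$, $\gamma=\kappa/\delta^2$, and $L=\log B$, with $B\ge2$.

### 3.2 Selectors and Minimax Error

Let $Z_1,\dots,Z_B$ be independent draws from $Q$. A *selector* is a randomized rule that observes their scores and returns an index $I$. PACS takes $\Pr(I=i\mid Z_1,\dots,Z_B)\propto e^{\beta(\hat\sigma)v(Z_i)}$, where $\hat\sigma^2$ is the pool variance with denominator $B$. Define
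$$\operatorname{err}_B(Q)=\|\operatorname{Law}(Z_I)-Q_\kappa\|_{\rm TV},\qquad
\mathcal R_B(s)=\inf_{\text{selectors}}\ \sup_{(Q,v):\,\sigma\ge s}\operatorname{err}_B(Q).$$
If $\sigma=0$, the index is independent of the candidates, so every selector is exact.

### 3.3 An Approximation Constant

Let $\mathcal E$ be the class of even entire functions that are real on $\mathbb R$ and have exponential type at most one. Set
$$A(u)=\inf_{F\in\mathcal E}\ \sup_{w\ge u}|w-F(w)|,\qquad \mu=\sup_{u>0}uA(u).$$
The value $A(0)$ is Bernstein's constant for approximation of $|w|$. We will show that $0<\mu\le\pi/2$.

## 4 Methods

The selector first tests whether the score variance is large. It then runs either an exact sampler or a bias-corrected comparison of two candidates. Each operation uses fresh candidates from the pool. If an operation exhausts its allocation, the selector returns $Z_1$.

### 4.1 Exact Sampling from Variance Coins

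The following steps sample from $Q_\kappa$ when $\sigma>0$ and the supply of candidates is unlimited.

1. **Variance coin.** Take two candidates and return $1$ with probability $(v(Z)-v(Z'))^2/2$.
2. **Root coin.** Toss variance coins until the first success. If there were $j$ failures, return $1$ with probability $4^{-j}\binom{2j}{j}$.
3. **Ratio coin.** With probability $\delta/(1+\delta)$, return $1$. Otherwise toss a root coin. Return $0$ if it succeeds, and restart if it fails.
4. **Acceptance.** Propose $Z$ and toss a $\operatorname{Poisson}(\beta_0(1-v(Z)))$ number of ratio coins. Accept $Z$ if none succeeds. Otherwise repeat.

With a finite supply, one third of the candidates serve as proposals and the rest form pairs.

### 4.2 Bias-Corrected Pairwise Selection

For small $\sigma$, the target is close to $Q^{\beta_0}$, and the leading correction is linear in $\sigma$. We realize this correction with an estimator that is noisy but has very small bias.

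Fix $0<\varepsilon\le1/10$ and put
$$k=\lfloor\varepsilon B\rfloor,\qquad n=(1-5\varepsilon)B,\qquad \tau^2=8(1-\varepsilon)nL,\qquad t=B^{-1/2+\varepsilon/2}.$$

1. From $k$ candidates, compute the sample mean $\hat m$ and the mean absolute deviation $\hat\ell$ about $\hat m$. Choose $F\in\mathcal E$ as a function of $\hat\ell$, as specified in Appendix B.3. Define real numbers $b_j$ by
$$e^z\,\tau^{-1}F\big(\tau\sqrt{z/n}\big)=\sum_{j\ge0}b_j\frac{z^j}{j!}.\tag{1}$$
The left side is entire because $F$ is even.
2. From a reserve of $B-4k$ candidates, take a $\operatorname{Poisson}(n)$ number. Mark each independently with probability $(v-\hat m)^2$. If $K$ are marked, set
$$h=-\gamma\, b_K\mathbf 1\{K\le B^{\varepsilon/4}\}.$$
3. Scan $k$ further candidates, accepting each with probability $e^{-\beta_0(1-v)}$. Call the first two accepted candidates $Y$ and $Y'$.
4. Return $Y$ with probability $\frac12\{1+h\operatorname{clip}_{[-t,t]}(v(Y)-v(Y'))\}$, and return $Y'$ otherwise.

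Appendix B.2 shows that the last probability lies in $[0,1]$ once $B$ exceeds a constant $B_0$. For $B\le B_0$, we return $Z_1$.

### 4.3 Choosing Between the Two Branches

The *two-branch selector* uses its first $2k$ candidates for $k$ variance coins. If more than $\vartheta L$ succeed, it runs Section 4.1 on the remaining pool. Otherwise it runs Section 4.2. The constant $\vartheta$ is fixed in Appendix B.2.

## 5 Results

### 5.1 One selector achieves exponential and uniform accuracy

**Theorem 1** (Large-pool accuracy)**.** *Fix $\kappa,\delta,\eta>0$. The two-branch selector can be configured so that, for every $B\ge2$ and every proposal with scores in $[0,1]$,*
$$\operatorname{err}_B(Q)\le C\min\Big\{\frac1{B\log B},\ e^{-cB\sigma^2}\Big\},$$
*where $C,c>0$ depend only on $\kappa,\delta,\eta$, and*
$$\limsup_{B\to\infty}\ B\log B\ \sup_{Q,v}\operatorname{err}_B(Q)\le\frac{\mu\kappa}{16\delta^2}+\eta .$$

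### 5.2 The rate and the leading constant are optimal

**Theorem 2** (Sharp minimax error)**.** *For fixed $\kappa,\delta>0$ and scores in $[0,1]$,*
$$\lim_{B\to\infty}B\log B\cdot\mathcal R_B(0)=\frac{\mu\kappa}{16\delta^2},\qquad 0<\mu\le\frac\pi2 .$$
*The lower bound holds even when the proposals have at most three atoms.*

If $\sigma$ were known, rejection sampling would have error at most $(1-e^{-\beta_0})^B$ throughout this class. The polynomial worst-case error is therefore caused by having to learn the temperature.

**Theorem 3** (Dependence on score spread)**.** *Fix $\kappa,\delta>0$, take scores in $[0,1]$, and put $\Lambda(s)=s\sqrt{B\log B}+Bs^2$. There are $C,c>0$, depending only on $\kappa,\delta$, such that for all $B\ge2$ and $0\le s\le1/4$,*
$$\frac{c}{B\log B}\,e^{-C\Lambda(s)}\le\mathcal R_B(s)\le\frac{C}{B\log B}\,e^{-c\Lambda(s)}.$$

The selector attaining this upper bound uses the value of $s$. The error begins to fall at $s\asymp(B\log B)^{-1/2}$. The term $Bs^2$ dominates the exponent beyond $s\asymp\sqrt{\log B/B}$.

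### 5.3 Unmodified PACS has error of order $1/B$

**Proposition 4** (PACS rate)**.** *For $\kappa,\delta>0$ and scores in $[0,1]$, PACS satisfies $\operatorname{err}_B(Q)\le C(\kappa,\delta)/B$. For $\operatorname{Bernoulli}(p)$ scores, $\liminf_B B\operatorname{err}_B(Q)>0$ for all $p$ outside a discrete subset of $(0,1)$.*

PACS thus loses a factor of order $\log B$ in the worst case, and an exponentially large factor on these fixed proposals.

### 5.4 The guarantees extend to unknown ranges and whole trajectories

**Corollary 5.** *Fix $\delta>0$.*

*(a) For each $\kappa>0$, there is a selector that needs no score bounds and satisfies $\operatorname{err}_B(Q)\le Ce^{-cB}$ for every proposal with bounded real scores. Here $C,c>0$ depend on $Q,v,\kappa,\delta$.*

*(b) Consider a lineage with a fixed finite schedule of strengths $\kappa_j\ge0$ and a fresh pool at each step. Use uniform selection when $\kappa_j=0$. Compare its path with the Markov chain that uses the corresponding standardized targets as transitions. On a finite state space, the selector in (a) gives total-variation error exponentially small in $B$. For scores in $[0,1]$, the selector in Theorem 1 gives error at most $C/(B\log B)$, where $C$ depends only on the schedule, $\delta$, and $\eta$.*

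Part (b) also applies to any function of the path, including its best archived completion.

## 6 Conclusion and Limitations

For fixed $\kappa,\delta>0$, a standardized tilt can be reached exponentially fast for each proposal with bounded scores. Its optimal uniform error over scores in $[0,1]$ is asymptotic to $\mu\kappa/(16\delta^2B\log B)$.

These results concern the unconditional law of the selected candidate and the local target $Q_\kappa$. They do not assert convergence to a global terminal-reward tilt. Our nonasymptotic constants deteriorate rapidly with $\kappa/\delta$ and give no useful numerical guarantee at the PACS setting $\kappa=40$, $\delta=10^{-6}$. We report no experiments. Finally, $\mu$ is characterized variationally, and approaching it requires near-best approximants. The explicit function $F_0^*$ of Lemma 8 gives Theorem 1 with $\pi/2$ in place of $\mu$.

# A Preliminaries

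Constants $C,c>0$ may change between occurrences. Unless stated otherwise, they and all $O(\cdot)$ terms depend only on $\kappa,\delta$.

## A.1 Classical Tools

Besides Montel's theorem and the Chernoff and Bernstein inequalities, we use the following facts.

**Phragmén–Lindelöf principles** (Boas, 1954). A bounded holomorphic function on a closed horizontal strip is bounded by its supremum on the two boundary lines. If $g$ is holomorphic and of exponential type at most one on the closed upper half-plane, and $|g|\le M$ on $\mathbb R$, then $|g(w)|\le Me^{\operatorname{Im}w}$.

**Two-constants theorem** (Ransford, 1995, Section 4.3). Let $U$ be an open disc or rectangle, $J\subset U$ a nondegenerate closed segment, and $z\in U\setminus J$. There is $\omega\in(0,1)$, depending only on $U,J,z$, with the following property. If $g$ is holomorphic, $|g|\le M$ on $U$, and $|g|\le\rho\le M$ on $J$, then $|g(z)|\le\rho^\omega M^{1-\omega}$.

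**Voronovskaya's theorem.** If $\phi$ is continuous on $[0,1]$ and twice differentiable at $p$, and $K\sim\operatorname{Bin}(B,p)$, then $B\{\mathbb E\phi(K/B)-\phi(p)\}\to p(1-p)\phi''(p)/2$.

## A.2 Sensitivity of the Tilt

**Lemma 6.** *For an event $D$, let $G(b)=Q^b(D)$. On $[0,\beta_0]$, we have $|G'|\le C\sigma$ and $|G''|\le C\sigma^2$. Moreover,*
$$|G'(\beta_0)|\le\ell/2+C\sigma^2,\qquad Q_\kappa(D)=G(\beta_0)-\gamma\sigma G'(\beta_0)+O(\sigma^3).\tag{2}$$

*Proof.* Let $m_b=\mathbb E_{Q^b}v$. Differentiation gives
$$G'(b)=\mathbb E_{Q^b}\big[(\mathbf 1_D-\tfrac12)(v-m_b)\big],\qquad G''(b)=\mathbb E_{Q^b}\big[(\mathbf 1_D-G(b))(v-m_b)^2\big].$$
By Jensen's inequality, $dQ^b/dQ\le e^{b(v-m)}\le1+C|v-m|$. Hence $\operatorname{Var}_{Q^b}v\le C\sigma^2$, which gives both derivative bounds.

The same density bound gives $\mathbb E_{Q^b}|v-m|\le\ell+C\sigma^2$. Also $0\le m_b-m=\int_0^b\operatorname{Var}_{Q^{b'}}v\,db'\le C\sigma^2$. These prove the first part of (2). The second follows from Taylor's theorem and $\beta(\sigma)=\beta_0-\gamma\sigma+O(\sigma^2)$. □

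# B Upper Bounds

## B.1 The Exact Sampler and Explicit Approximants

**Lemma 7.** *With $N$ candidates, the sampler of Section 4.1 has error at most $Ce^{-cN\sigma^2}$. For fixed $\kappa$, the constants are uniform over $\delta$ in compact subsets of $(0,\infty)$.*

*Proof.* Assume $\sigma>0$, and first allow unlimited candidates. A variance coin has mean $\sigma^2$. A root coin has mean
$$\sigma^2\sum_{j\ge0}4^{-j}\binom{2j}{j}(1-\sigma^2)^j=\sigma.$$
A ratio coin therefore has mean $\delta/(\delta+\sigma)$. A proposal is accepted with probability $e^{-\beta(\sigma)(1-v)}$, so the output has law $Q_\kappa$.

Let $T$ count the proposals and root coins used. Generate the Poisson variable in round $i$ by thinning an independent $P_i\sim\operatorname{Poisson}(\beta_0)$. The $j$th ratio coin of that round uses at most $\Gamma_{ij}$ root coins, where $\Gamma_{ij}$ counts the failures before the first success in its auxiliary $\delta/(1+\delta)$ trials. Round $i$ thus contributes at most $W_i=1+\sum_{j\le P_i}\Gamma_{ij}$ to $T$.

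The pairs $(P_i,W_i)$ are i.i.d. with a law independent of $Q$, and the sampler stops no later than the first round with $P_i=0$. As $\lambda\downarrow0$,
$$q_\lambda:=\mathbb E[e^{\lambda W_1}\mathbf 1\{P_1>0\}]\longrightarrow1-e^{-\beta_0}<1,$$
locally uniformly in $\delta$. For a sufficiently small fixed $\lambda>0$, it follows that $\mathbb Ee^{\lambda T}\le e^{\lambda}\sum_{j\ge0}q_\lambda^j\le C$.

Put $N'=\lfloor N/3\rfloor$, and let $K'\sim\operatorname{Bin}(N',\sigma^2)$ count the successes among the first $N'$ variance coins. Each root coin consumes exactly one success. The finite and unlimited runs therefore agree whenever $T\le K'$. Finally,
$$\Pr(T>K')\le\Pr(T>N'\sigma^2/2)+\Pr(K'<N'\sigma^2/2)\le Ce^{-cN\sigma^2}.\qquad\square$$

The next construction adapts the classical integral form of Bernstein's interpolation of $|w|$.

**Lemma 8.** *For every $u\ge0$, there is $F_u^*\in\mathcal E$ such that $|F_u^*(w)|\le2|w|$ on $\mathbb R$ and*
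$$\sup_{w\ge u}w\,|w-F_u^*(w)|\le Ce^{-u/4},$$
*with $C$ universal. For $u=0$, the supremum is at most $\pi/2$.*

*Proof.* The function $R(z)=\sin\sqrt{z-u^2}/\sqrt{z-u^2}$ is entire. It satisfies $|R(z)|\le e^{\sqrt{|z|}+u}$ and $R(-\xi^2)\ge R(0)\ge1$ for real $\xi$. Define
$$F_u^*(w)=\frac2\pi\int_0^\infty\frac{w^2}{w^2+\xi^2}\Big(1-\frac{R(w^2)}{R(-\xi^2)}\Big)\,d\xi .$$
The quotient $(1-R(z)/R(-\xi^2))/(z+\xi^2)$ is entire in $z$. Let $r\ge1$, $|z|\le r$, and $M_r=1+e^{\sqrt{r+2}+u}$. The quotient has modulus at most $M_r$. This is immediate when $|z+\xi^2|\ge1$, and otherwise follows from the maximum principle on the unit disc about $-\xi^2$. For $\xi^2\ge2r$, its modulus is also at most $2M_r/\xi^2$. The integral therefore converges locally uniformly and is $O(r^{3/2}M_r)$ on $|w|^2\le r$. Thus $F_u^*\in\mathcal E$.

For $w>0$,
$$w-F_u^*(w)=\frac2\pi R(w^2)\int_0^\infty\frac{w^2}{w^2+\xi^2}\,\frac{d\xi}{R(-\xi^2)}.$$
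Since $|R(w^2)|\le R(0)$, this has modulus at most $w$. Hence $|F_u^*(w)|\le2|w|$ on $\mathbb R$.

For $w\ge u$, the inequality $w\le u+\sqrt{w^2-u^2}$ gives $w|R(w^2)|\le u+1$. Therefore
$$w|w-F_u^*(w)|\le\frac{2(u+1)}\pi\int_0^\infty\frac{\sqrt{u^2+\xi^2}}{\sinh\sqrt{u^2+\xi^2}}\,d\xi .$$
The integrand is at most $Ce^{-(u+\xi)/2}$. For $u=0$, the integral equals $\pi^2/4$. □

Using $F_0^*$ in the definition of $A$ shows that $A(0)<\infty$ and $\mu\le\pi/2$.

## B.2 Error of the Two-Branch Selector

**Lemma 9.** *Suppose every $F$ available to the selector satisfies $|F(w)|\le M(1+|w|)$ on $\mathbb R$. Suppose also that, whenever $|\hat\ell-\ell|\le2B^{-3/4}$, the chosen function satisfies*
$$\tau\ell\,|w-F(w)|\le\Xi\qquad\text{for all }w\ge\tau\sigma.\tag{3}$$
*Then, for $B>B_0$,*
$$\operatorname{err}_B(Q)\le\mathbf 1\{B\sigma^2\le CL\}\Big(\frac{\gamma\,\Xi}{2\tau^2}+CB^{-1-\varepsilon/4}\Big)+CB^{-2}e^{-cB\sigma^2}.\tag{4}$$
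*Here and in the proof, constants depend only on $\kappa,\delta,\varepsilon,M$.*

*Proof.* **Valid probabilities.** Apply the half-plane principle to $F(w)/(w+i)$ and use evenness. This gives $|F(w)|\le2M(1+|w|)e^{|\operatorname{Im}w|}$ on $\mathbb C$.

On the circle $|z|=j\ge1$, write $y=|\operatorname{Im}\sqrt z|$. Then $\operatorname{Re}z=j-2y^2$, and
$$-2y^2+\frac{\tau y}{\sqrt n}\le\frac{\tau^2}{8n}=(1-\varepsilon)L.$$
Cauchy's estimate in (1), together with $j!\le e\sqrt j\,(j/e)^j$, gives
$$|b_j|\le C\sqrt j\,\big(\tau^{-1}+\sqrt{j/n}\big)B^{1-\varepsilon}\le C(1+j)B^{1/2-\varepsilon}.\tag{5}$$
The last bound also holds for $b_0=F(0)/\tau$. Thus $|h|t\le CB^{-\varepsilon/4}\le1$ for large $B$.

**The variance test.** By Lemma 7, the exact branch has error at most $Ce^{-c_0B\sigma^2}$ for some $c_0>0$. Set $\vartheta=\max\{24,8/c_0\}$. The test is independent of the candidates used in either branch.

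If $k\sigma^2\le\vartheta L/2$, Chernoff's bound shows that the exact branch is chosen with probability at most $e^{-\vartheta L/6}\le B^{-2}e^{-k\sigma^2/6}$. Otherwise that branch has error at most $CB^{-2}e^{-c_0B\sigma^2/2}$.

If $k\sigma^2\ge2\vartheta L$, the pairwise branch is chosen with probability at most $e^{-k\sigma^2/8}\le B^{-2}e^{-k\sigma^2/16}$. These contributions are all covered by the last term of (4). It remains to analyze the pairwise branch when $\sigma^2\le CL/B$.

**Conditioning on the pilot estimates.** The reserve contains at least $n+\varepsilon B$ candidates, and each acceptance probability in step 3 is at least $e^{-\beta_0}$. At a total-variation cost of $Ce^{-cB}$, we may give steps 2 and 3 unlimited supplies. Then $Y,Y'$ are independent draws from $Q^{\beta_0}$, independent of the other steps.

Put $r=B^{-3/4}$. Apply Bernstein's inequality to the pilot averages of $v$ and $|v-m|$, whose summands have variance at most $\sigma^2$. Outside an event of probability $Ce^{-cB^{1/4}}$,
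$$|\hat m-m|\le r,\qquad|\hat\ell-\ell|\le2r.$$
Condition on such a pilot. Set $\tilde\sigma^2=\sigma^2+(\hat m-m)^2$ and $w=\tau\tilde\sigma$, so that $\sigma\le\tilde\sigma\le\sigma+r$.

Now $K\sim\operatorname{Poisson}(n\tilde\sigma^2)$, and (1) gives $\mathbb Eb_K=F(w)/\tau$. Since $n\tilde\sigma^2\le CL$,
$$\mathbb E\big[(1+K)\mathbf 1\{K>B^{\varepsilon/4}\}\big]\le e^{-B^{\varepsilon/4}}\mathbb Ee^{2K}\le e^{-B^{\varepsilon/4}}B^C.$$
Combining this with (5) yields
$$\mathbb Eh=-\gamma F(w)/\tau+O(B^{-2}),\qquad|\mathbb Eh|\le C\sqrt{L/B}.\tag{6}$$

**The output law.** Let $X=v(Y)-v(Y')$. Exchanging $Y$ and $Y'$ changes the sign of $X$, so for any event $D$,
$$\Pr(Z_I\in D)=G(\beta_0)+\mathbb Eh\cdot\mathbb E\big[\mathbf 1_D(Y)\operatorname{clip}_{[-t,t]}X\big].$$
Without clipping, the last expectation is $G'(\beta_0)$. Clipping changes it by at most $\mathbb EX^2/t\le C\sigma^2/t$. By (2) and (6),
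$$\begin{aligned}
|\Pr(Z_I\in D)-Q_\kappa(D)|
&\le|\mathbb Eh+\gamma\sigma|\,(\ell/2+C\sigma^2)+C\sqrt{L/B}\,\sigma^2/t\\
&\le\frac{\gamma\ell}{2\tau}|w-F(w)|+C\sigma r+CL^{3/2}B^{-1-\varepsilon/2}.
\end{aligned}$$
By (3), this is at most $\gamma\Xi/(2\tau^2)+CB^{-1-\varepsilon/4}$. Averaging over the pilot proves (4). □

## B.3 Proofs of Theorem 1 and the Upper Bound in Theorem 3

**Theorem 1.** By Lemma 8, choose an integer $J\ge1$ such that $F_J:=F^*_{J\varepsilon}$ satisfies $w|w-F_J(w)|\le\varepsilon$ for $w\ge J\varepsilon$. For $0\le j<J$, choose $F_j\in\mathcal E$ with
$$\sup_{w\ge j\varepsilon}|w-F_j(w)|\le A(j\varepsilon)+\frac1{J+3}.$$
This finite family has a common growth constant $M$ depending only on $\varepsilon$. The selector uses $F_j$ for the largest $j\le J$ with $j\varepsilon\le\max\{\tau\hat\ell-\varepsilon,0\}$.

For large $B$, the condition $|\hat\ell-\ell|\le2B^{-3/4}$ implies $|\tau\hat\ell-\tau\ell|\le\varepsilon$. Every $w\ge\tau\sigma$ then satisfies $j\varepsilon\le\tau\ell\le w$. If $j=J$, the left side of (3) is at most $\varepsilon$. If $j<J$, then $\tau\ell\le(j+3)\varepsilon$. Since $A$ is nonincreasing, (3) holds in both cases with
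$$\Xi=\mu+(3A(0)+1)\varepsilon.$$
Equation (4) now gives $\operatorname{err}_B(Q)\le C/(BL)$. It also gives $\operatorname{err}_B(Q)\le Ce^{-cB\sigma^2}$, because its first term is present only when $B\sigma^2\le CL$. Enlarging $C$ covers $B\le B_0$. Finally,
$$\limsup_{B\to\infty}BL\sup_{Q,v}\operatorname{err}_B(Q)\le\frac{\gamma\,\Xi}{16(1-\varepsilon)(1-5\varepsilon)},$$
which is at most $\gamma\mu/16+\eta$ for small $\varepsilon$. Using only $F_0^*$ instead gives the same argument with $\Xi=\pi/2$. □

**Upper bound in Theorem 3.** Take $\varepsilon=1/10$ and always use $F^*_{\tau s}$. When $\sigma\ge s$, Lemma 8 permits $M=2$ and $\Xi=Ce^{-\tau s/4}$ in Lemma 9.

If $B\sigma^2\le CL$, then $\Lambda(s)\le C\tau s$ and $\Lambda(s)\le CL$. The first term of (4) is therefore at most $C(BL)^{-1}e^{-c\Lambda(s)}$. The last term obeys the same bound because $\Lambda(s)\le L+2B\sigma^2$. Enlarging $C$ covers $B\le B_0$. □

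## B.4 Proof of Corollary 5

For (a), let $v_-$ and $v_+$ be the extreme scores among the first $\lfloor B/2\rfloor$ candidates, and put $d=v_+-v_-$. If $d=0$, return $Z_1$. Otherwise map $[v_--d,v_++d]$ affinely onto $[0,1]$, clipping scores outside it. Run Section 4.1 on the remaining candidates with stabilizer $\delta/(3d)$.

There is nothing to prove if $\sigma=0$. Otherwise, let $d_0>0$ be the length of the smallest closed interval containing the score almost surely. Its top and bottom quarters both have positive probability, so the first half of the pool meets both except with probability $Ce^{-cB}$. On that event, $d_0/2\le d\le d_0$ and almost surely no score is clipped. The rescaling then preserves $Q_\kappa$. The new standard deviation is at least $\sigma/(3d_0)$, and the new stabilizer lies in a fixed compact subset of $(0,\infty)$. Lemma 7 proves (a).

For (b), replace the transition kernels one at a time. The distance between the path laws is at most the sum over steps of the largest one-step error. Uniform selection is exact when $\kappa_j=0$. Apply (a) to the finitely many parent states, or apply the uniform bound of Theorem 1. □

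# C Lower Bounds

## C.1 A Three-Point Family

For $0<a\le1/4$ and $p\in[0,1]$, let $Q_{a,p}$ assign masses $(1-p)/2$, $(1-p)/2$, and $p$ to three states with scores $0$, $2a$, and $1$. Its variance is
$$\sigma^2=(1-p)\{a^2+p(1-a)^2\}.\tag{7}$$
Under the target, the probability of score $2a$ minus that of score $0$ is
$$\Delta(p,\sigma)=\frac{(1-p)\sinh(a\beta(\sigma))}{(1-p)\cosh(a\beta(\sigma))+pe^{(1-a)\beta(\sigma)}}.$$
Taylor expansion gives
$$\Delta(p,\sigma)=a\beta_0-\gamma a\sigma+O\big(a(a^2+|p|+|\sigma|^2)\big).\tag{8}$$
This holds for all real $p,\sigma\in[0,1]$, where the denominator is at least one. For small $a$, it also holds in a fixed complex neighborhood of $(0,0)$, on which $\Delta$ is holomorphic.

Fix any selector. Conditional on the number of candidates with score $1$, the law of the pool does not depend on $p$. The selector's corresponding difference of probabilities is therefore
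$$P(p)=\sum_{j=0}^Bc_j\binom Bjp^j(1-p)^{B-j},\qquad c_j\in[-1,1].$$
It satisfies $|P(p)-\Delta(p,\sigma)|\le2\operatorname{err}_B(Q_{a,p})$. Thus $f=a\beta_0-P$ obeys
$$|f(z)|\le C(|z|+|1-z|)^B\quad(z\in\mathbb C),\tag{9}$$
$$|f(p)-\gamma a\sigma|\le2\operatorname{err}_B(Q_{a,p})+Ca(a^2+p)\quad(p\in[0,1]).\tag{10}$$

**Lemma 10.** *Let $a,H>0$ with $aH\le1$. Suppose a polynomial $f$ satisfies $|f(z)|\le M(|z|+|1-z|)^B$ on $\mathbb C$ and $|f(p)|\le Ma(a+\sqrt p)$ on $[0,1]$. Then, for $|\operatorname{Im}\theta|\le H$,*
$$|f(\sin^2\theta)|\le2Ma(a+|\theta|)e^{\lambda|\operatorname{Im}\theta|},\qquad\lambda=2BH+\frac1H\log\frac1{aH}.$$

*Proof.* We have $|\sin\theta|^2+|\cos\theta|^2=\cosh(2\operatorname{Im}\theta)\le e^{2(\operatorname{Im}\theta)^2}$. Hence
$$g(\theta)=\frac{f(\sin^2\theta)\,e^{i\lambda\theta}}{a(\theta+ia)}$$
is bounded and holomorphic on $0\le\operatorname{Im}\theta\le H$. On the lower boundary, $|g|\le\sqrt2M$. On the upper boundary, $|g|\le Me^{2BH^2-\lambda H}/(aH)=M$. Apply the strip principle, and use evenness for $\operatorname{Im}\theta<0$. □

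## C.2 Proof of Theorem 2

Theorem 1 supplies the upper bound. For the lower bound, fix $u>0$ and put $\tau_B=\sqrt{8BL}$ and $a=u/\tau_B$. Given any sequence of selectors, let $\rho_B=\sup_{p\in[0,1]}\operatorname{err}_B(Q_{a,p})$. We claim that
$$\liminf_{B\to\infty}\tau_B^2\rho_B\ge\gamma uA(u)/2.\tag{11}$$
We may assume the left side is a finite number $\rho$, and pass to a subsequence converging to it.

Along this subsequence, $\rho_B/a^2$ is bounded. By (7), (9), and (10), Lemma 10 applies with $M$ independent of $B$. Choose $H=\sqrt{L/(2B)}$. Then $aH=u/(4B)$ and $\lambda/\tau_B\to1$. The even entire functions
$$\Psi_B(y)=\frac{\tau_B}{\gamma a}\,f\big(\sin^2(y/\tau_B)\big)$$
are real on $\mathbb R$ and satisfy
$$|\Psi_B(y)|\le\frac{2M}{\gamma}(u+|y|)\,e^{(\lambda/\tau_B)|\operatorname{Im}y|}\qquad(|\operatorname{Im}y|\le2L).$$
By Montel's theorem, a further subsequence converges locally uniformly to some $\Psi\in\mathcal E$.

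For fixed real $y$ and $p=\sin^2(y/\tau_B)$, equation (7) gives $\tau_B\sigma\to\sqrt{u^2+y^2}$. Multiplying (10) by $\tau_B/(\gamma a)$ and taking limits yields
$$\big|\Psi(y)-\sqrt{u^2+y^2}\big|\le\frac{2\rho}{\gamma u}\qquad(y\in\mathbb R).$$
Set $F(w)=\Psi(\sqrt{w^2-u^2})$. Since $\Psi$ is even with real Taylor coefficients, $F$ is entire, even, and real on $\mathbb R$. Since $|\sqrt{w^2-u^2}|\le|w|+u$, it has type at most one. Hence $A(u)\le2\rho/(\gamma u)$, which is (11).

Dividing (11) by $8$ and taking the supremum over $u$ gives $\liminf_B BL\,\mathcal R_B(0)\ge\gamma\mu/16$. The bound $\mu\le\pi/2$ was proved after Lemma 8. Positivity of $\mu$ follows from Theorem 1 and the case $s=0$ of the independent argument below. □

## C.3 Proof of the Lower Bound in Theorem 3

The target distinguishes the two analytic branches of the square root of the variance, whereas a polynomial in $p$ cannot. We quantify this discrepancy in two ranges.

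**Small spread.** Put $a=2\max\{s,(BL)^{-1/2}\}$. First suppose $a\le a_0$, where $a_0=a_0(\kappa,\delta)$ is sufficiently small. For $p\in[0,1/2]$, equation (7) gives $\sigma\ge s$. Let $\rho$ be the selector's supremum error over these proposals. Because $a^2\ge1/(BL)$ and $\Lambda(a)\le4\Lambda(s)+C$, it suffices to prove
$$\rho\ge ca^2e^{-C\Lambda(a)}.\tag{12}$$
We may assume $\rho\le a^2$.

The inequality $|z/2|+|1-z/2|\le|z|+|1-z|$, together with (9) and (10), allows us to apply Lemma 10 to $z\mapsto f(z/2)$ with $M=C$. Take $H=5a+\sqrt{L/B}$. Then $0\le\log(1/(aH))\le2L$, so $a\lambda\le10\Lambda(a)$. For small $a_0$, every complex $p$ with $|p|\le11a^2$ can be written as $\frac12\sin^2\theta$ with $|\theta|\le5a$. Therefore
$$|f(p)|\le Ca^2e^{50\Lambda(a)}\qquad(|p|\le11a^2).\tag{13}$$

On the disc $|y|<3$, define
$$p(y)=\frac{a^2(y^2-1)}{(1-a)^2},\qquad\sigma(y)=ay\sqrt{1-p(y)},\qquad g(y)=\frac{\Delta(p(y),\sigma(y))-P(p(y))}{a^2}.$$
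For small $a_0$, these functions are holomorphic and $|p(y)|\le11a^2$. By (8),
$$g(y)=a^{-2}f(p(y))-\gamma y+O(a).$$
Thus (13) gives $|g|\le M_1:=Ce^{50\Lambda(a)}$, where we take $C\ge2$. Since $p(-1)=p(1)$, we also have $|g(-1)-g(1)|\ge\gamma$ for small $a_0$.

For $y\in[1,2]$, we have $p(y)\in[0,1/2]$, and $\sigma(y)$ is the true standard deviation in (7). Hence $|g|\le2\rho/a^2\le M_1$ on this segment. The two-constants theorem gives a universal $\omega\in(0,1)$ such that
$$\gamma\le|g(-1)|+|g(1)|\le2(2\rho/a^2)^\omega M_1^{1-\omega}.$$
Rearranging proves (12).

**Large spread.** We next show that $\mathcal R_B(1/4)\ge e^{-CB}$. Take Bernoulli scores with $p=\sin^2\theta$ and $\theta\in J=[\pi/6,\pi/4]$, so that $\sigma=\sin\theta\cos\theta\ge1/4$. The target probability of score $1$ is
$$\psi(\theta)=\frac{\sin^2\theta\;e^{\beta(\sin\theta\cos\theta)}}{\cos^2\theta+\sin^2\theta\;e^{\beta(\sin\theta\cos\theta)}}.$$
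This function is bounded and holomorphic on some open rectangle $U\supset[0,\pi/4]$. Near zero, $\psi(\theta)=e^{\beta_0}\theta^2(1-\gamma\theta+O(\theta^2))$. We can therefore fix $\pm\theta_0\in U\setminus J$ with $\psi(\theta_0)\ne\psi(-\theta_0)$.

Any selector returns score $1$ with probability $P_1(\sin^2\theta)$, where $P_1$ is a degree-$B$ Bernstein polynomial with coefficients in $[0,1]$. This function of $\theta$ is even and has modulus at most $e^{CB}$ on $U$. Let $\rho\le1$ be the selector's supremum error over $\theta\in J$. Apply the two-constants theorem to $P_1(\sin^2\theta)-\psi(\theta)$ at both $\theta_0$ and $-\theta_0$. For some fixed $\omega>0$,
$$0<|\psi(\theta_0)-\psi(-\theta_0)|\le2\rho^\omega e^{CB}.$$
This proves $\mathcal R_B(1/4)\ge e^{-CB}$.

If $a>a_0$, then either $s>a_0/2$, in which case $\Lambda(s)\ge cB$, or $B$ is bounded by a constant. In both cases, $\mathcal R_B(s)\ge\mathcal R_B(1/4)\ge e^{-CB}$ gives the required bound. □

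# D Analysis of Unmodified PACS

*Proof of Proposition 4.* Assume $\sigma>0$ and fix an event $D$. Let $\hat G$ be the function $G$ of Lemma 6 computed under the empirical distribution of the pool. Write $b=\beta(\sigma)$ and $\hat b=\beta(\hat\sigma)$. PACS selects a candidate in $D$ with probability $\mathbb E\hat G(\hat b)$.

**Temperature error.** With $\bar v$ the pool mean,
$$\hat\sigma^2=\frac1B\sum_i(v(Z_i)-m)^2-(\bar v-m)^2.$$
Since $|v-m|\le1$, this gives $\mathbb E\hat\sigma^2-\sigma^2=-\sigma^2/B$ and $\mathbb E(\hat\sigma^2-\sigma^2)^2\le4\sigma^2/B$. Consequently, $\mathbb E(\hat\sigma-\sigma)^2\le4/B$. The identity
$$2\sigma(\hat\sigma-\sigma)=\hat\sigma^2-\sigma^2-(\hat\sigma-\sigma)^2$$
then gives $\sigma|\mathbb E\hat\sigma-\sigma|\le3/B$. The first two derivatives of $\beta$ are bounded on $[0,\infty)$, so
$$\mathbb E(\hat b-b)^2\le C/B,\qquad\sigma|\mathbb E\hat b-b|\le C/B.\tag{14}$$

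**Resampling error.** Let $x_1,\dots,x_4$ be the $Q$-means of $e^{bv}$, $\mathbf 1_De^{bv}$, $ve^{bv}$, and $\mathbf 1_Dve^{bv}$. Then
$$G(b)=x_2/x_1,\qquad G'(b)=x_4/x_1-x_2x_3/x_1^2,$$
and the same formulas hold empirically. These expressions have bounded first and second derivatives on $[1,e^{\beta_0}]\times[0,e^{\beta_0}]^3$. Each empirical mean is unbiased with variance at most $C/B$. Hence
$$|\mathbb E\hat G(b)-G(b)|\le C/B,\qquad\mathbb E(\hat G'(b)-G'(b))^2\le C/B.\tag{15}$$

**Combining the errors.** Lemma 6 applied to the empirical distribution gives $|\hat G''|\le C$. Therefore
$$\hat G(\hat b)-G(b)=\{\hat G(b)-G(b)\}+G'(b)(\hat b-b)+\{\hat G'(b)-G'(b)\}(\hat b-b)+O\big((\hat b-b)^2\big).$$
By (14), (15), $|G'(b)|\le C\sigma$, and Cauchy–Schwarz, each term has expectation $O(1/B)$, uniformly in $Q$ and $D$.

**Sharpness.** For $\operatorname{Bernoulli}(p)$ scores, let $\phi(p)$ be the target probability of score $1$. PACS selects that score with probability $\mathbb E\phi(K/B)$, where $K\sim\operatorname{Bin}(B,p)$. The function $\phi$ is continuous on $[0,1]$ and analytic on $(0,1)$. It is not affine, since $\phi(0)=0$, $\phi(1)=1$, and $\phi(p)>p$ in between. The zeros of $\phi''$ are therefore discrete in $(0,1)$. At every other $p$, Voronovskaya's theorem gives
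$$\liminf_{B\to\infty}B\operatorname{err}_B(Q)\ge\tfrac12p(1-p)|\phi''(p)|>0.\qquad\square$$
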